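\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bias}{\mathfrak{b}}
\newcommand{\noise}{\mathfrak{n}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Pred}{Pred}

\title{\LARGE \bf Repetitive Control of Unknown Time-Varying Plants\\ Without a Known Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven repetitive control of periodically time-varying plants relies on a period that is known and is a whole number of samples. This paper removes that requirement. The plant matrices and the disturbance are unknown continuous functions of unmeasured phases, whose speeds are unknown and may drift with polynomially decaying acceleration. The plant may be unstable and non-minimum phase. It is assumed to have known order, to be uniformly controllable and observable over a known window, to be uniformly left invertible, and to admit a bounded zero-error trajectory. One randomized output feedback controller almost surely stabilizes every such plant and removes the disturbance asymptotically, also under sub-Gaussian noise. For $\nu$ constant speeds and H\"older smoothness $\beta$, a tuning that uses upper bounds on $\beta$ and $\nu$ attains the error $O(k^{-\beta/\nu})$ at time $k$ without noise. With noise, and with $\beta/\nu$ known as well, the feedforward error is $O((\log k/k)^{\beta/(2\beta+\nu)})$. No Diophantine condition is needed. Neither rate can be improved in the worst case, even if the plant matrices and the speeds are known.
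\end{abstract}

\section{INTRODUCTION}
In rotating machinery, both the disturbances and the dynamics depend on the shaft angle. Repetitive control cancels such disturbances with a memory loop of one period~\cite{Francis,Hara}. Data-enabled Predictive Repetitive Control (DeePRC)~\cite{Dinkla} does so without a model. Following~\cite{Li}, it lifts the plant over one period to make it time-invariant, and it then applies an extension of the fundamental lemma~\cite{Willems}. This requires a known integer period, and uncertainty in the period is left open in~\cite{Dinkla}.

A longer lifting window does not resolve the issue. If the shaft advances $\alpha$ revolutions per sample and the plant is lifted over $P$ samples, then the phase slips in each lifted step by the distance from $P\alpha$ to the integers. Persistent excitation of the lifted input takes at least $P$ such steps. For $\alpha=\sqrt2-1$, the accumulated slip is bounded away from zero over all $P$.

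For time-invariant plants, unknown disturbance frequencies have been studied extensively, through robust and adaptive memory loops~\cite{Steinbuch,Tsao} and through adaptive internal models~\cite{Bin,LiWeiss}. Recent data-driven regulators come with closed-loop guarantees, but they use a known exosystem~\cite{Liu} or cancel a prescribed set of frequencies~\cite{LiAP}.

The problem is harder when the plant itself varies with the unknown phase, because the feedback must then stay synchronized with that phase just to keep the loop stable. Periodic adaptive control treats parametric plants with a known period~\cite{Abidi}, or searches over integer periods~\cite{Yu}. The recent time-varying regulator in~\cite{Zha} covers minimum-phase, continuous-time plants whose time dependence is known up to finitely many constants. For unstructured time variation, learning is subject to strong lower bounds~\cite{Minasyan}. These results do not settle whether an unknown discrete-time plant with an unknown real period can be regulated, or even stabilized.

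This paper shows that it can, under uniform minimality with known order and window, uniform left invertibility, and solvability of the regulator equations (Section~\ref{sec:prelim}). There are three contributions.
\begin{enumerate}
\item The time-varying input-output behaviour is recovered from one closed-loop trajectory, without a period and without prior stabilization (Theorem~\ref{thm:model}).
\item One controller stabilizes the plant and rejects the disturbance for any number of unknown phases with polynomially decaying acceleration. For constant speeds and H\"older coefficients, suitable tunings give explicit rates (Theorem~\ref{thm:main}).
\item These rates are optimal, even among controllers that know the plant matrices and the speeds (Theorem~\ref{thm:lower}).
\end{enumerate}

The controller never needs a consistent estimate of the period. It selects from data a set of delays after which the plant nearly repeats. This selection is used twice: first to predict the impulse response, and then to predict the ideal input. The model error enters the second prediction only as a factor on the control error and the noise, so the rate of regulation does not depend on how fast the model converges.

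Several tools are borrowed. Selecting a convolution filter by means of commutativity comes from adaptive nonparametric estimation~\cite{GL,JN,Harchaoui}. Powers of a memory loop are used in high-order repetitive control~\cite{Steinbuch}. Diminishing excitation~\cite{ChenGuo} and excitation scaled by the signal size~\cite{Kreisselmeier} are classical in adaptive control of time-invariant plants.

Section~\ref{sec:prelim} specifies the plants. Section~\ref{sec:method} constructs and analyses the controller. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Repetitive System Model}
The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
x_{k+1}&=A_kx_k+B_ku_k+f_k+K_ke_k,\\
y_k&=C_kx_k+D_ku_k+g_k+H_ke_k,
\end{align}
\end{subequations}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^r$, $y_k\in\mathbb{R}^l$ and an arbitrary initial state $x_0$. The terms $f_k,g_k$ collect disturbances and references, and $e_k$ is noise. The coefficients $\Sigma_k:=(A_k,B_k,C_k,D_k,f_k,g_k)$ are deterministic and defined for all $k\in\mathbb{Z}$. Let $\mathbb{T}:=\mathbb{R}/\mathbb{Z}$, and let $\tn{\cdot}$ be the distance to the integers, maximized over coordinates.

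\begin{defn}[Repetitive plant]\label{def:rep}
The plant is \emph{repetitive} if $\Sigma_k=\Sigma(\varphi_k)$, where $\Sigma$ is continuous on $\mathbb{T}^\nu$ with $1\le\nu\le\infty$, and every coordinate of the phase satisfies
\[
\tn{\varphi^i_{k+1}-2\varphi^i_k+\varphi^i_{k-1}}=O(k^{-a_i})\quad(k\to\infty)
\]
for some $a_i>0$. It is \emph{$(\beta,\nu)$-smooth} if moreover $\nu<\infty$, $\varphi_k=\varphi_0+k\alpha$, and $\Sigma\in C^\beta(\mathbb{T}^\nu)$ with $\beta>0$.
\end{defn}

Here $\mathbb{T}^\infty$ has the product topology. For $\beta=p+s$ with $p$ an integer and $0<s\le1$, the class $C^\beta$ consists of the functions whose derivatives of order $p$ are $s$-H\"older. Definition~\ref{def:rep} includes every real period, several incommensurate periods, and all Bohr almost periodic coefficients. It also includes speeds that never settle, such as $0.3+0.1\sin\sqrt{k}$. The coefficients may change by a large amount at every sample.

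\begin{ass}[Minimality]\label{ass:min}
The order $n$ is known. For a known $\ell$, the reachability and observability Gramians over $\ell$ steps are uniformly positive definite.
\end{ass}

\begin{ass}[Left invertibility and solvability]\label{ass:inv}
The operator
\[
(\cS(x,u))_k:=\begin{bmatrix}A_kx_k+B_ku_k-x_{k+1}\\ C_kx_k+D_ku_k\end{bmatrix}
\]
is bounded below on $\ell^2(\mathbb{Z})$. The regulator equations $\cS(x^*,u^*)=-(f,g)$ have a bounded solution on $\mathbb{Z}$.
\end{ass}

For an integer period, the first part says that the lifted Rosenbrock matrix has full column rank on the unit circle. The second part then holds automatically if $r=l$. It also holds for any plant with an input disturbance, as in the example of~\cite{Dinkla}. The sequence $u^*$ is called the \emph{ideal input}.

\begin{ass}[Noise]\label{ass:noise}
The matrices $K_k,H_k$ are deterministic and bounded. The $e_k$ are independent, and for some unknown $\sigma\ge0$ they satisfy $\mathbb{E}\exp(a^\top e_k)\le\exp(\sigma^2a^\top a/2)$ for all vectors $a$.
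\end{ass}

In particular, $|e_k|=O(\sigma\sqrt{\log k})$ almost surely (a.s.).

\subsection{Notation and Definitions}
The Euclidean or Frobenius norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\sat_\Lambda$ is the projection onto the $|\cdot|$-ball of radius $\Lambda$. The pseudo-inverse is denoted by $\dagger$, and $y_{[t,t+2]}$ stacks $y_t,y_{t+1},y_{t+2}$. For a block matrix acting on sequences, $\|\cA\|_\infty:=\sup_t\sum_j\|\cA_{t,j}\|$. The letter $c$ denotes finite constants that do not depend on time. In almost sure estimates, they and the constants in $O(\cdot)$ may depend on the realization.

The controller has a filter order $m$, a largest delay $T_k$, a search dimension $\bar\nu_k$, and a number $J_k$ of averaged repetitions.

\begin{defn}[Tunings]\label{def:tune}
Tuning (T1) is used for repetitive plants. Tunings (T2) and (T3) are used for $(\beta,\nu)$-smooth plants.
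\begin{itemize}
\item[(T1)] $m=1$, $T_k=e^{\sqrt{\log k}}$, $\bar\nu_k=\lceil\log k\rceil$, $J_k=\lceil T_k^{1/2}\rceil$.
\item[(T2)] $m\ge\beta$ and $\bar\nu_k=\bar\nu\ge\nu$ are fixed integers, $T_k=k/(8m)$, and $J_k=1$.
\item[(T3)] As (T2), but $J_k=\lceil k^{\frac{2\beta}{2\beta+\nu}}(\log k)^{\frac{\nu}{2\beta+\nu}}\rceil$.
\end{itemize}
\end{defn}

Plant and tuning are paired in this way throughout. Put
\begin{gather*}
\delta:=\frac{1}{12(m+1)},\qquad \epsilon_0:=16^{-m-1},\\
\gamma_k:=T_k^{3\delta-1/2},\qquad \Lambda_k:=T_k^{1/2-2\delta}.
\end{gather*}
For all three tunings and large $k$,
\begin{equation}\label{eq:tune}
T_k\le\frac{k}{8m},\qquad T_{\lceil k/4\rceil}\ge\frac{T_k}{4},\qquad \gamma_k\le J_k^{-1/2}.
\end{equation}
Moreover $\bar\nu_k=O(\log k)$, and every positive power of $T_k$ outgrows every power of $\log k$. The controller starts at a time $k_0$ that depends only on the tuning and is large enough for the constructions below to be well defined. Before $k_0$, all of its signals and estimates are zero. Ties are broken by fixed measurable rules.

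\section{Period-Free Repetitive Control}\label{sec:method}
This section first lifts the plant over a short window and constructs a predictor for sequences that nearly repeat. The predictor is then applied to the impulse response and to the ideal input.

\subsection{Lifting over the Observability Window}
Group the samples into blocks of length $\ell$. The state at the start of each block and the stacked signals satisfy equations of the form~\eqref{eq:plant}, and Assumption~\ref{ass:noise} is preserved. The lifted plant is repetitive with phase $(\varphi_{j\ell},\dots,\varphi_{j\ell+\ell-1})$. A $(\beta,\nu)$-smooth plant remains so, with speed $\ell\alpha$.

Assumption~\ref{ass:inv} is preserved as well. The solution $(x^*,u^*)$ lifts directly. Given lifted sequences in $\ell^2$, fill in the states within each block by $x_{k+1}=A_kx_k+B_ku_k$. The original and lifted operators $\cS$ then produce the same nonzero entries, so the lifted operator is bounded below.

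From now on~\eqref{eq:plant} denotes the lifted plant, and $r,l$ denote its dimensions. Rates in the block index and in the sample index differ only by constants. By Assumption~\ref{ass:min}, $B_k$ has full row rank, $C_k$ has full column rank, and their pseudo-inverses are uniformly bounded.

The response to an impulse at time $k$ begins with
\[
M_k:=\begin{bmatrix}D_k\\ \Gamma_k\\ \Xi_k\end{bmatrix}
:=\begin{bmatrix}D_k\\ C_{k+1}B_k\\ C_{k+2}A_{k+1}B_k\end{bmatrix}.
\]
Since $\Gamma_k^\dagger=B_k^\dagger C_{k+1}^\dagger$, the matrix $\Phi_k:=C_{k+1}A_kC_k^\dagger$ satisfies
\begin{equation}\label{eq:Phi}
\Phi_k=\Xi_{k-1}\Gamma_{k-1}^\dagger,\qquad \Gamma_k\Gamma_k^\dagger\Phi_k=\Phi_k.
\end{equation}
With $\xi_k:=C_k(x_k-x_k^*)$, the plant becomes
\begin{subequations}\label{eq:err}
\begin{align}
\xi_{k+1}&=\Phi_k\xi_k+\Gamma_k(u_k-u_k^*)+C_{k+1}K_ke_k,\\
y_k&=\xi_k+D_k(u_k-u_k^*)+H_ke_k.
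\end{align}
\end{subequations}
The state $\xi_k$ ranges over the image of $\Gamma_{k-1}$. Hence the sequence $M$ determines the whole undisturbed input-output behaviour. Eliminating $\xi$ gives
\begin{equation}\label{eq:io}
y_{k+1}-\Phi_ky_k=(\cN(u-u^*))_k+\bar e_k,
\end{equation}
where
\begin{align*}
(\cN u)_k&:=D_{k+1}u_{k+1}+(\Gamma_k-\Phi_kD_k)u_k,\\
\bar e_k&:=H_{k+1}e_{k+1}+(C_{k+1}K_k-\Phi_kH_k)e_k.
\end{align*}

\begin{lem}[Local left inverses]\label{lem:inv}
Let Assumptions~\ref{ass:min} and~\ref{ass:inv} hold, and let $\cA$ be $\cS$ or $\cN$. There is a block matrix $\cA^+$ with $\cA^+\cA=I$ that is a $\|\cdot\|_\infty$-limit of banded matrices, each of which is a polynomial in $\cA$ and $\cA^\top$.
\end{lem}
\begin{proof}
First, $\cN$ is bounded below on $\ell^2$. Given $u\in\ell^2$, put $x_k:=-C_k^\dagger D_ku_k$, and let $p_k,o_k$ be the two components of $(\cS(x,u))_k$. Then $(\cN u)_k=C_{k+1}p_k+o_{k+1}$. The two terms are orthogonal, because $o_k=(I-C_kC_k^\dagger)D_ku_k$. Therefore $\|u\|_2\le c\|\cS(x,u)\|_2\le c\|\cN u\|_2$.

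The rest is a standard argument for band matrices~\cite{Demko}. For small $\kappa>0$, the block tridiagonal matrix $\mathcal{P}:=I-\kappa\cA^\top\cA$ has $\ell^2$ norm at most some $\lambda<1$. Each block row of $\mathcal{P}^j$ has at most $2j+1$ nonzero blocks, so $\|\mathcal{P}^j\|_\infty\le(2j+1)\lambda^j$. Take $\cA^+:=\kappa\sum_{j\ge0}\mathcal{P}^j\cA^\top$.
\end{proof}

\subsection{Selecting the Internal Model from Data}
For a set $Q$ of $J$ integer delays in $[\tau,T_k]$, define the filters
\begin{gather*}
(\mu_Qz)_t:=\frac1J\sum_{q\in Q}z_{t-q},\\
R_Q:=(I-\mu_Q)^m,\qquad W_Q:=I-R_Q.
\end{gather*}
For $m=1$ and $Q=\{P\}$, the filter $W_Q$ is the classical memory loop. All these filters commute, and their coefficients have $\ell^1$ norm at most $2^m$. The filter $W_Q$ is a combination of $\mu_Q,\dots,\mu_Q^m$. It therefore uses only delays in $[\tau,mT_k]$, and its coefficient sequence $\omega$ satisfies
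\begin{equation}\label{eq:weights}
\|\omega\|_2\le2^mJ^{-1/2},\qquad \max_i|\omega_i|\le2^mJ^{-1}.
\end{equation}

Let $J,\tau\ge1$ be integers with $J+\tau\le T_k$. For every point $\alpha'$ of the grid $(k^{-2}\mathbb{Z}/\mathbb{Z})^{\bar\nu_k}$, form the set of the $J$ integers $q\in[\tau,T_k]$ with the smallest $\tn{q\alpha'}$. These sets make up a deterministic family $\cQ_k(J,\tau)$ with at most $k^{2\bar\nu_k}$ members.

\begin{defn}[Predictor]
Let $I_k:=[k-mT_k,\,k-\tau]$, and let $\hat Q\in\cQ_k(J,\tau)$ minimize
\[
\mathcal{J}(Q):=\max_{Q'\in\cQ_k(J,\tau)}\ \max_{t\in I_k}|(W_{Q'}R_Qz)_t|.
\]
The prediction is $\Pred_k(z;J,\tau):=(W_{\hat Q}z)_k$.
\end{defn}

The predictor uses $z_t$ only for $k-3mT_k\le t\le k-\tau$. By~\eqref{eq:tune}, these times satisfy $t\ge5k/8$. Define the bias of a sequence $\theta$ and the filtered size of a sequence $\zeta$ by
\begin{align*}
\bias_k(\theta;J,\tau)&:=\min_Q\max_t|(R_Q\theta)_t|,\\
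\noise_k(\zeta;J,\tau)&:=\max_Q\max_t|(W_Q\zeta)_t|,
\end{align*}
where $Q\in\cQ_k(J,\tau)$ and $t\in[k-2mT_k,k]$. The next lemma adapts the commutation argument of~\cite{GL,JN}.

\begin{lem}[Prediction error]\label{lem:pred}
For every decomposition $z=\theta+\zeta$,
\[
|\Pred_k(z)-\theta_k|\le3\cdot4^m\big(\bias_k(\theta)+\noise_k(\zeta)\big).
\]
\end{lem}
\begin{proof}
Write $\bias,\noise$ for the two terms, and let $Q^*$ attain $\bias$. The identity
\[
W_{Q'}R_{Q^*}z=W_{Q'}R_{Q^*}\theta+R_{Q^*}W_{Q'}\zeta
\]
gives $\mathcal{J}(\hat Q)\le\mathcal{J}(Q^*)\le2^m(\bias+\noise)$. Next,
\[
R_{\hat Q}\theta=W_{Q^*}R_{\hat Q}z-R_{\hat Q}W_{Q^*}\zeta+R_{\hat Q}R_{Q^*}\theta,
\]
so $|(R_{\hat Q}\theta)_t|\le2^{m+1}(\bias+\noise)$ for $t\in I_k$. Finally,
\[
\theta-W_{\hat Q}z=W_{Q^*}R_{\hat Q}\theta+R_{\hat Q}R_{Q^*}\theta-W_{\hat Q}\zeta.
\]
At time $k$, the first term involves $R_{\hat Q}\theta$ only on $I_k$. The error is thus at most $2\cdot4^m(\bias+\noise)+2^m\bias+\noise$.
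\end{proof}

The family always contains a good filter, whatever the arithmetic nature of the speeds.

\begin{lem}[Bias]\label{lem:bias}
Let $J,\tau$ depend on $k$, with $(J+\tau)/T_k\to0$. Then $\bias_k(M;J,\tau)\to0$. Under Assumptions~\ref{ass:min} and~\ref{ass:inv}, also $\bias_k(u^*;J,\tau)\to0$, and under (T2) or (T3),
\begin{equation}\label{eq:bias}
\bias_k(u^*;J,\tau)\le c\big((J+\tau)/k\big)^{\beta/\nu}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Near returns.} Let $\alpha\in\mathbb{T}^{\nu'}$ with $\nu'\le\bar\nu_k$. Round it to the grid and pad it with zeros to obtain $\alpha'$. Divide $\mathbb{T}^{\nu'}$ into $p^{\nu'}$ equal cubes, where $p:=\lfloor(T_k/(J+\tau))^{1/\nu'}\rfloor$. Some cube contains $q\alpha'$ for at least $J+\tau$ integers $q\in[0,T_k]$. Subtracting the smallest of them leaves at least $J$ integers $q\in[\tau,T_k]$ with $\tn{q\alpha'}\le1/p$. Rounding changes $q\alpha$ by at most $1/k$. Hence some $Q\in\cQ_k(J,\tau)$ satisfies
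\begin{equation}\label{eq:return}
\tn{q\alpha}\le3\big((J+\tau)/T_k\big)^{1/\nu'}\quad\text{for all }q\in Q.
\end{equation}

\emph{Convergence.} The matrix $M_t$ is a polynomial in $\Sigma_t,\Sigma_{t+1},\Sigma_{t+2}$. By Lemma~\ref{lem:inv}, $(x^*,u^*)=-\cS^+(f,g)$. So $u_t^*$ is a limit, uniform in $t$, of fixed polynomials in finitely many neighbouring coefficients $\Sigma_{t+i}$.

Let $\theta$ be $M$ or $u^*$, and fix $\epsilon>0$. By uniform continuity of $\Sigma$, there are finite $b,\nu'$ and $h>0$ with the following property. If the first $\nu'$ coordinates of $\varphi_{t+i}$ and $\varphi_{t'+i}$ are within $h$ for all $|i|\le b$, then $|\theta_t-\theta_{t'}|\le\epsilon$. Restrict the phase to these coordinates and put $\alpha:=\varphi_k-\varphi_{k-1}$. For $|t-k|\le3mT_k+b$ and $q\le T_k$, consider
\[
\tn{\varphi_t-\varphi_{t-q}-q\alpha}.
\]
This is zero for a smooth plant. Under (T1) it is $O(T_k^2k^{-a})$ for some $a>0$, which tends to zero. For large $k$, the set $Q$ in~\eqref{eq:return} therefore gives $|\theta_t-\theta_{t-q}|\le\epsilon$ for all $q\in Q$ and $t\in[k-3mT_k,k]$. It follows that $\bias_k(\theta)\le2^{m-1}\epsilon$.

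\emph{Rate.} Put $(\Delta_qz)_t:=z_t-z_{t-q}$, and consider delays with $\tn{q\alpha}\le h\le1$. Since $\Sigma\in C^\beta$, any $j\le m$ such differences turn $(\Sigma_t)$ into a sequence bounded by $ch^{\min(j,\beta)}$. The same holds for $(x^*,u^*)$, by induction on $j$. The case $j=0$ is Assumption~\ref{ass:inv}.

For $j\ge1$, apply $\Delta_{q_1}\cdots\Delta_{q_j}$ to the regulator equations. By the product rule, $\cS\Delta_{q_1}\cdots\Delta_{q_j}(x^*,u^*)$ is a sum of two kinds of terms. One is a $j$-fold difference of $-(f,g)$. The others are products of an $i$-fold difference of the plant matrices, $1\le i\le j$, with a shifted $(j-i)$-fold difference of $(x^*,u^*)$. All are $O(h^{\min(j,\beta)})$, because
\[
\min(i,\beta)+\min(j-i,\beta)\ge\min(j,\beta).
\]
Applying $\cS^+$ completes the induction. As $R_Q$ is an average of $m$-fold differences and $m\ge\beta$, the bound~\eqref{eq:bias} follows from~\eqref{eq:return} with $\nu'=\nu$.
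\end{proof}

\subsection{Recovering the Behaviour Without a Period}
The input consists of feedforward, delayed feedback and dither:
\begin{equation}\label{eq:input}
u_k=v_k+w_k,\qquad w_k=-\hat F_ky_{k-3}+\eta_ks_k.
\end{equation}
The $s_k$ are uniform on $\{-1,1\}^r$, and independent of each other and of the noise. The dither amplitude follows the size of the output:
\begin{equation}\label{eq:dither}
\eta_k:=\gamma_kk^{-m}X_{k-3},\quad X_k:=\max\{1,\max_{j\le k}j^m|y_j|\}.
\end{equation}
With the dither as an instrumental variable, define
\begin{align}
Z_t&:=\sat_{\Lambda_t}\big(y_{[t,t+2]}/\eta_t\big)\,s_t^\top,\notag\\
\hat M_k&:=\Pred_k\big(Z;\lceil T_k^{1-\delta}\rceil,\lceil T_k^{1/2}\rceil\big).\label{eq:Mhat}
\end{align}
Note that $\hat M_k$ uses data only up to time $k-T_k^{1/2}+2$.

\begin{thm}[Closed-loop recovery of the behaviour]\label{thm:model}
Let plant and tuning be as in Definition~\ref{def:tune}, and let Assumptions~\ref{ass:min} and~\ref{ass:noise} hold. Let $v_k$ and $\hat F_k$ be any measurable functions of $(y_j,s_j)_{j\le k-3}$ with $|v_k|,|\hat F_k|\le\log k$. Then $\hat M_k-M_k\to0$ a.s.
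\end{thm}

Stability is not assumed, so the signals may grow exponentially.

\begin{proof}
\emph{Conditional mean.} Let $\mathfrak{G}_t$ be generated by the whole noise sequence and by the $s_j$ with $j\le t+2$ and $j\ne t$. Because of the three-step delay, $s_t$ does not influence $u_{t+1}$ or $u_{t+2}$. Hence
\[
y_{[t,t+2]}=p_t+\eta_tM_ts_t,
\]
where $p_t$ and $\eta_t$ are $\mathfrak{G}_t$-measurable. Call $t$ \emph{exceptional} if $|p_t|/\eta_t+\sqrt r\|M_t\|>\Lambda_t$. At all other times the saturation is inactive for every value of $s_t$, so $\mathbb{E}[Z_t\mid\mathfrak{G}_t]=M_t$.

\emph{Exceptional times are rare.} Solving the output equation for the state gives
\[
|y_{j+1}|\le c\big(1+|y_j|+|u_j|+|u_{j+1}|+|e_j|+|e_{j+1}|\big).
\]
With~\eqref{eq:input} and~\eqref{eq:dither}, this yields $X_{j+1}\le c(\log j)(j^m+X_j)$ a.s. After five steps,
\begin{equation}\label{eq:growth}
X_{t+2}\le c(\log t)^5(t^m+X_{t-3}).
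\end{equation}
If $t$ is large and exceptional, then $|y_{[t,t+2]}|\ge\Lambda_t\eta_t/2$. Since $\Lambda_t\gamma_t=T_t^\delta$,
\begin{equation}\label{eq:jump}
X_{t+2}\ge\tfrac14T_t^\delta X_{t-3}.
\end{equation}
Now $T_t^\delta$ outgrows $(\log t)^5$. For large exceptional $t$, \eqref{eq:growth} and~\eqref{eq:jump} therefore imply both $X_{t-3}\le t^m$ and $X_{t+2}\ge2X_{t-3}$. The sequence $X$ is nondecreasing and at least one. So each residue class modulo five contains at most $1+m\log_2k$ large exceptional times up to time $k$.

\emph{Averaging.} Write $Z_t-M_t=\zeta_t'+\zeta_t''$ with $\zeta_t':=Z_t-\mathbb{E}[Z_t\mid\mathfrak{G}_t]$. For $t\le k$, both terms are bounded by a deterministic multiple of $\Lambda_k$. Let $J:=\lceil T_k^{1-\delta}\rceil$. The sequence $\zeta''$ vanishes outside the exceptional times, so~\eqref{eq:weights} gives
\[
\noise_k(\zeta'')\le c\Lambda_k(\log k)/J\to0.
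\]
The variable $Z_t$ is $\mathfrak{G}_{t+3}$-measurable, and $\mathfrak{G}_t\subset\mathfrak{G}_{t+3}$. Thus $\zeta'$ is a martingale difference sequence along each residue class modulo three. By the Azuma--Hoeffding inequality and~\eqref{eq:weights}, an entry of $(W_Q\zeta')_t$ exceeds $c\Lambda_k\sqrt{x/J}$ in absolute value with probability at most $6e^{-x}$, with $c$ deterministic. There are at most $k^{2\bar\nu_k+1}$ pairs $(Q,t)$. Taking $x=(2\bar\nu_k+3)\log k$, the Borel--Cantelli lemma gives a.s.
\[
\noise_k(\zeta')\le cT_k^{-3\delta/2}\sqrt{\bar\nu_k\log k}\to0.
\]
Lemmas~\ref{lem:pred} and~\ref{lem:bias} complete the proof.
\end{proof}

\subsection{Controller Formulation and Closed-Loop Guarantees}
Partition $\hat M_k$ into $\hat D_k,\hat\Gamma_k,\hat\Xi_k$, and let $\hat\Gamma_k^\ddagger$ be the pseudo-inverse of a best approximation of $\hat\Gamma_k$ of rank at most $n$. Put $\hat\Phi_k:=\hat\Xi_{k-1}\hat\Gamma_{k-1}^\ddagger$, and define $\hat\cN$ like $\cN$ from these estimates.

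\subsubsection{Feedback}
For $k\equiv3\pmod 4$, take
\begin{equation}\label{eq:F}
\hat F_k:=\sat_{\log k}\big(\hat\Gamma_k^\ddagger\hat\Phi_k\hat\Phi_{k-1}\hat\Phi_{k-2}\hat\Phi_{k-3}\big).
\end{equation}
At all other times $\hat F_k:=0$. By~\eqref{eq:Phi}, this feedback is deadbeat when the estimates are exact and the saturation is inactive.

\subsubsection{Learning filter}
For each $t\ge k_0$, let $b_t$ be the least positive integer $b\le\log t$ for which some block row $(\cL_{t,j})_{|j-t|\le b}$ satisfies
\begin{equation}\label{eq:L}
\sum_j\|\cL_{t,j}\|\le b,\qquad \sum_j\|(I-\cL\hat\cN)_{t,j}\|\le\epsilon_0.
\end{equation}
Row $t$ of $\cL$ is the feasible row of least Frobenius norm. If no such $b$ exists, or if $t<k_0$, take the zero row and $b_t=1$. The filter $\cL$ may be non-causal, which accommodates non-minimum phase plants.

\subsubsection{Feedforward}
Past values of the ideal input are reconstructed by
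\begin{equation}\label{eq:z}
z:=v-\cL\chi,\qquad \chi_j:=y_{j+1}-\hat\Phi_jy_j-(\hat\cN w)_j.
\end{equation}
With $\tau_k:=4+\max_{k/2\le t\le k}b_t$, the feedforward is
\begin{equation}\label{eq:v}
v_k:=\sat_{\log k}\big(\Pred_k(z;J_k,\tau_k)\big).
\end{equation}
By the choice of $\tau_k$, this uses $y_j$ and $w_j$ only for $j\le k-3$. It uses $\hat M_j$ only for $j\le k+\log k+1$. These estimates are available by time $k-3$, because $T_k^{1/2}$ outgrows $\log k$. The controller is therefore causal and satisfies the hypothesis of Theorem~\ref{thm:model}.

\subsubsection{Main result}
Let $y^\circ$ be the response of the feedback loop to the noise alone. That is, $y^\circ$ is the output of~\eqref{eq:plant} with $f=g=0$, $x_0=0$ and input $-\hat F_ky^\circ_{k-3}$, for the realized gains and noise. If $\sigma=0$, then $y^\circ=0$.

\begin{thm}[Period-free repetitive control]\label{thm:main}
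Let Assumptions~\ref{ass:min}--\ref{ass:noise} hold, and apply the controller \eqref{eq:input}--\eqref{eq:Mhat}, \eqref{eq:F}--\eqref{eq:v} from any $x_0$. In each case below, a.s.\ the gains $\hat F_k$ make the feedback loop exponentially stable, and
\begin{equation}\label{eq:main}
|v_k-u_k^*|+|y_k-y_k^\circ|=O(\rho_k).
\end{equation}
\begin{enumerate}
\item[(i)] For a repetitive plant and tuning (T1), $\rho_k$ is some deterministic sequence with $\rho_k\to0$.
\item[(ii)] For a $(\beta,\nu)$-smooth plant, $\sigma=0$ and tuning (T2),
\[\rho_k=k^{-\beta/\nu}.\]
\item[(iii)] For a $(\beta,\nu)$-smooth plant and tuning (T3),
\[\rho_k=\big(\log(k+1)/k\big)^{\beta/(2\beta+\nu)}.\]
\end{enumerate}
If $\sigma=0$, then also $|y_k|+|u_k-u_k^*|+|x_k-x_k^*|=O(\rho_k)$ a.s.
\end{thm}

\begin{proof}
\emph{Step 1: accurate models give a stable loop.} The matrices $\Gamma_k$ are bounded and have rank $n$, with $n$th singular value bounded away from zero. Hence $\hat\Gamma_k^\ddagger-\Gamma_k^\dagger$ is small, uniformly in $k$, when $\hat\Gamma_k-\Gamma_k$ is small. By Lemma~\ref{lem:inv}, there are an integer $\bar b$ and a matrix $\cL^*$ of bandwidth at most $\bar b$ with $\|\cL^*\|_\infty\le\bar b$ and $\|I-\cL^*\cN\|_\infty\le\epsilon_0/2$.

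Consequently there is a deterministic $\epsilon_1>0$ with the following property. Take any sequence $\tilde M$ with $\sup_j|\tilde M_j-M_j|\le\epsilon_1$. Compute $\tilde\Phi,\tilde\cN,\tilde F,\tilde\cL$ from it as above, but without the saturation, the limit $b\le\log t$ and the start time $k_0$. Then these quantities have deterministic bounds, the bandwidth of $\tilde\cL$ is at most $\bar b$, and
\begin{gather}
\|I-\tilde\cL\cN\|_\infty\le2\epsilon_0,\label{eq:goodL}\\
\|\Phi_k\Phi_{k-1}\Phi_{k-2}\Phi_{k-3}-\Gamma_k\tilde F_k\|\le\tfrac12\label{eq:goodF}
\end{gather}
for $k\equiv3\pmod4$. Indeed, once $\bar b\|\tilde\cN-\cN\|_\infty\le\epsilon_0/2$, the rows of $\cL^*$ are feasible in~\eqref{eq:L}, and~\eqref{eq:goodL} follows. The bound~\eqref{eq:goodF} follows from~\eqref{eq:Phi} by continuity.

The matrix in~\eqref{eq:goodF} is the transition from $\xi_{k-3}$ to $\xi_{k+1}$ under the feedback $-\tilde F_ky_{k-3}$. This loop is thus exponentially stable, with deterministic constants and some rate $\lambda\in(0,1)$.

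Now set $\tilde M_j:=\hat M_j$ if $|\hat M_j-M_j|\le\epsilon_1$, and $\tilde M_j:=M_j$ otherwise. By Theorem~\ref{thm:model}, a.s.\ $\tilde M_j-M_j\to0$, and the quantities with a tilde eventually equal those of the controller. This proves the stability claim. It also shows that $\tau_k\le\bar\tau:=\bar b+4$ eventually.

\emph{Step 2: properties of the rate.} For large $k$, put
\[
\pi_k:=\max_{\tau\le\bar\tau}\bias_k(u^*;J_k,\tau)+\sigma\sqrt{\frac{\bar\nu_k\log k}{J_k}}+k^{-m},
\]
and put $\pi_k:=1$ for the remaining $k\ge1$. In case (i), $\pi_k\to0$ by Lemma~\ref{lem:bias}. There, take $\rho_k:=\sup_j\min(1,j/k)\pi_j$, which also tends to zero. In all three cases, using~\eqref{eq:bias} for (ii) and (iii),
\begin{equation}\label{eq:rho}
\pi_k=O(\rho_k),\qquad \rho_j\le(k/j)^m\rho_k\quad(1\le j\le k).
\end{equation}

\emph{Step 3: the output follows the feedforward error.} Let $y^{\mathrm e}$ be defined like $y^\circ$, but with the gains $\tilde F_k$. Then a.s.\ $|y_k^{\mathrm e}|=O(\sigma\sqrt{\log k})$, and $y^\circ-y^{\mathrm e}$ decays exponentially. Put $y^{\mathrm d}:=y-y^{\mathrm e}$ and
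\[
U_k:=\max_{1\le j\le k}\frac{|v_j-u_j^*|}{\rho_j},\qquad V_k:=\max_{1\le j\le k}\frac{|y_j^{\mathrm d}|}{\rho_j}.
\]
By~\eqref{eq:rho}, $X_k\le1+c\sigma k^m\sqrt{\log k}+k^m\rho_kV_k$. Since $\gamma_k\le J_k^{-1/2}$ for large $k$,
\begin{equation}\label{eq:eta}
\eta_k\le(c+\gamma_kV_k)\rho_k.
\end{equation}
From some time on, $y^{\mathrm d}$ obeys the noise-free stable loop with external input $v-u^*+\eta s$. Hence
\[
|y_k^{\mathrm d}|\le c\lambda^k+c\sum_{j=1}^k\lambda^{k-j}\big(|v_j-u_j^*|+\eta_j\big).
\]
The sums $\sum_{j=1}^k\lambda^{k-j}(k/j)^m$ are bounded, and they tend to zero when weighted by $\gamma_j$. So \eqref{eq:rho} and~\eqref{eq:eta} give $|y_k^{\mathrm d}|/\rho_k\le c(1+U_k)+V_k/2$ for large $k$. Taking maxima yields
\begin{equation}\label{eq:VU}
V_k\le c(1+U_k).
\end{equation}

\emph{Step 4: the reconstruction error.} Put $w_j^{\mathrm e}:=-\tilde F_jy_{j-3}^{\mathrm e}$ and $w_j^{\mathrm d}:=-\tilde F_jy_{j-3}^{\mathrm d}+\eta_js_j$. By~\eqref{eq:io} and~\eqref{eq:z}, eventually $z=u^*+\zeta^{\mathrm d}+\zeta^{\mathrm e}$, where
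\begin{align*}
\zeta^{\mathrm d}&:=(I-\tilde\cL\cN)(v-u^*)\\
&\qquad-\tilde\cL\big[(\Phi-\tilde\Phi)y^{\mathrm d}+(\cN-\tilde\cN)w^{\mathrm d}\big],\\
\zeta^{\mathrm e}&:=-\tilde\cL\big[(\Phi-\tilde\Phi)y^{\mathrm e}+(\cN-\tilde\cN)w^{\mathrm e}+\bar e\big].
\end{align*}
For large $k$ and $5k/8\le t\le k-\tau_k$, the term $\zeta_t^{\mathrm d}$ involves only signals at times $j\in[k/2,k]$. At these times $\rho_j\le2^m\rho_k$. The model errors tend to zero, so \eqref{eq:goodL}, \eqref{eq:eta} and~\eqref{eq:VU} give
\[
|\zeta_t^{\mathrm d}|\le2^m\rho_k\big(2\epsilon_0U_k+o(1)(1+U_k)\big).
\]
Filtering costs another factor $2^m$, so
\begin{equation}\label{eq:nd}
\noise_k(\zeta^{\mathrm d};J_k,\tau_k)\le\big(2\cdot4^m\epsilon_0+o(1)\big)U_k\rho_k+c\rho_k.
\end{equation}

\emph{Step 5: the noise averages out.} By Step 1,
\[
\zeta_t^{\mathrm e}=\sum_{i=0}^{t+\bar b+1}\Psi_{t,i}e_i,\qquad\|\Psi_{t,i}\|\le c\lambda^{|t-i|},
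\]
with $c$ deterministic. The matrix $\Psi_{t,i}$ is a function of the $\tilde M_j$ with $j\le t+\bar b+1$. Let $t\in[k/2,k]$. The terms with $i<t-T_k^{1/2}/4$ contribute a.s.\ at most $c\lambda^{T_k^{1/2}/4}\sqrt{\log k}=o(k^{-m})$. Let $\zeta_t^{(k)}$ be the sum of the remaining terms.

Let $\mathfrak{F}_i$ be generated by $(e_j,s_j)_{j\le i}$. For large $k$, every $\Psi_{t,i}$ in $\zeta_t^{(k)}$ is $\mathfrak{F}_{i-1}$-measurable. To see this, recall that $\tilde M_j$ uses data up to time $j-T_j^{1/2}+2$. For $j<k/4$, this time is less than $i$. For $k/4\le j\le t+\bar b+1$, by~\eqref{eq:tune} it is at most $t+\bar b+3-T_k^{1/2}/2\le i-1$.

Fix $\tau\le\bar\tau$, $Q\in\cQ_k(J_k,\tau)$ and $t\in[k-2mT_k,k]$. Then $(W_Q\zeta^{(k)})_t=\sum_i\Psi_i'e_i$ with $\mathfrak{F}_{i-1}$-measurable matrices that satisfy
\[
\|\Psi_i'\|\le c\sum_q|\omega_q|\lambda^{|t-q-i|}.
\]
By Young's convolution inequality and~\eqref{eq:weights}, the squares of these deterministic bounds sum to at most $c/J_k$. Apply Assumption~\ref{ass:noise} conditionally to each term, followed by the Chernoff bound. An entry of the sum then exceeds $c\sigma\sqrt{x/J_k}$ in absolute value with probability at most $2e^{-x}$. There are at most $\bar\tau k^{2\bar\nu_k+1}$ triples $(\tau,Q,t)$. With $x=(2\bar\nu_k+3)\log k$, the Borel--Cantelli lemma gives a.s.
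\begin{equation}\label{eq:ne}
\noise_k(\zeta^{\mathrm e};J_k,\tau_k)=O(\pi_k).
\end{equation}

\emph{Step 6: closing the loop.} For large $k$, the saturation in~\eqref{eq:v} projects onto a ball that contains $u_k^*$, so it cannot increase the error. Lemma~\ref{lem:pred}, together with \eqref{eq:rho}, \eqref{eq:nd} and~\eqref{eq:ne}, gives
\[
\frac{|v_k-u_k^*|}{\rho_k}\le\big(6\cdot16^m\epsilon_0+o(1)\big)U_k+c.
\]
Since $6\cdot16^m\epsilon_0=3/8$, taking maxima gives $U_k\le U_k/2+c$. Hence $U_k$ is bounded, and so is $V_k$ by~\eqref{eq:VU}. This proves~\eqref{eq:main}.

If $\sigma=0$, then $y=y^{\mathrm d}$. The bound on $u-u^*$ follows from \eqref{eq:input} and~\eqref{eq:eta}, and the bound on $x-x^*$ follows from~\eqref{eq:err}.
\end{proof}

For example, consider a noise-free plant that satisfies the assumptions and is Lipschitz in one shaft angle turning at constant speed. Theorem~\ref{thm:main} gives $y_k=O(1/k)$ for every real period. The controller that achieves this uses only $n$ and $\ell$.

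\section{Optimality Results}\label{sec:lower}
This section shows that knowledge of the plant matrices and the speeds would not improve either rate.

\subsection{A Known Plant with Known Speeds}
Consider the scalar plant
\begin{equation}\label{eq:scalar}
x_{k+1}=u_k+d(k\alpha),\qquad y_k=x_k+e_k,\qquad x_0=0,
\end{equation}
where the $e_k$ are independent Gaussian variables with mean zero and variance $\sigma^2$. Only the function $d$ is unknown. Assumptions~\ref{ass:min}--\ref{ass:noise} hold, with $u_k^*=-d(k\alpha)$.

Take $\alpha_i=2^{i/(\nu+1)}$ for $1\le i\le\nu$. Then $1,\alpha_1,\dots,\alpha_\nu$ is a basis of a real number field of degree $\nu+1$. By Weyl's theorem, the sequence $k\alpha$ is equidistributed in $\mathbb{T}^\nu$. Such a vector is also badly approximable~\cite[Ch.~II]{Schmidt}: there is $c_1>0$ with
\begin{equation}\label{eq:bad}
\tn{q\alpha}\ge c_1q^{-1/\nu}\quad\text{for all }q\ge1.
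\end{equation}

\subsection{Lower Bounds}
\begin{thm}[Optimality of the rates]\label{thm:lower}
Fix $\beta>0$, $\nu\ge1$ and $\sigma\ge0$. Let $\rho_k$ be as in Theorem~\ref{thm:main}(ii) if $\sigma=0$, and as in Theorem~\ref{thm:main}(iii) if $\sigma>0$. Consider any causal, possibly randomized controller for~\eqref{eq:scalar}, and any signal $v_k$ that it computes from $y_0,\dots,y_k$. Then there is $d\in C^\beta(\mathbb{T}^\nu)$ such that, with probability at least $1/2$,
\[
\limsup_{k\to\infty}|v_k-u_k^*|/\rho_k>0.
\]
\end{thm}

The choice $v_k=u_k$ is allowed, in which case $v_k-u_k^*=x_{k+1}$. The proof adapts the standard bump constructions of nonparametric estimation~\cite{Tsybakov}.

\begin{proof}
Fix disjoint open cubes $O_1,O_2,\dots$ in $\mathbb{T}^\nu$ that shrink to a point, and let $O_i'$ be the concentric cube with half the side of $O_i$. Fix a smooth $\psi:\mathbb{R}^\nu\to[0,1]$ with $\psi(0)=1$ and support in $(-1,1)^\nu$. Consider
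\[
d=\sum_i\varsigma_ih_i^\beta\,\psi\big((\cdot-a_i)/h_i\big),\qquad\varsigma_i=\pm1,\quad a_i\in O_i',
\]
where $h_i$ is small enough that the $i$th bump is supported in $O_i$. The bumps have disjoint supports and uniformly bounded $C^\beta$ norms, so $d\in C^\beta$.

It suffices to choose $d$ at random, and times $k_i\to\infty$, such that for a fixed $c_0>0$ each of the events
\begin{equation}\label{eq:event}
\max_{k_i\le k<2k_i}|v_k-u_k^*|/\rho_k\ge c_0
\end{equation}
has probability at least $1/2$. Infinitely many of them then occur with probability at least $1/2$, and Fubini's theorem provides a fixed $d$.

\emph{Without noise.} Choose large $k_i$ with $a_i:=k_i\alpha\in O_i'$. Put $h_i:=c_1k_i^{-1/\nu}$, and take independent fair signs. By~\eqref{eq:bad}, the $i$th bump vanishes at $j\alpha$ for $0\le j<k_i$. So $v_{k_i}$ is independent of $\varsigma_i$, whereas $u^*_{k_i}=-\varsigma_ih_i^\beta$. With probability at least $1/2$, the error at time $k_i$ is therefore at least $h_i^\beta=c_1^\beta\rho_{k_i}$.

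\emph{With noise.} Take $\varsigma_i=1$ and
\[
h_i^{2\beta+\nu}:=c_2\sigma^2(\log k_i)/k_i,
\]
with $c_2$ small and $k_i$ large, so that $k_ih_i^\nu\ge1$. By~\eqref{eq:bad}, a cube of side $2h_i$ contains at most $c_3k_ih_i^\nu$ of the points $j\alpha$ with $0\le j<2k_i$. The constant $c_3$ depends only on $\nu$ and $c_1$.

By equidistribution, the fraction of times $j\in[k_i,2k_i)$ with $j\alpha\in O_i'$ tends to the volume of $O_i'$ as $k_i\to\infty$. For $k_i$ large, a greedy selection thus yields $P_i\ge h_i^{-\nu/2}$ of these points with pairwise distances at least $h_i$. Let $a_i$ be uniform among these candidates, independently for each $i$.

Condition on the other bumps and on the randomization of the controller. Its observations before time $2k_i$ are functions of $e_0$ and of $d(j\alpha)+e_{j+1}$ for $j<2k_i$. The Kullback--Leibler divergence between their laws under two candidates is at most
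\[
\kappa:=c_3k_ih_i^{\nu+2\beta}/\sigma^2=c_2c_3\log k_i.
\]
By Fano's inequality, every estimate of $a_i$ is wrong with probability at least $1-(\kappa+\log2)/\log P_i$. For large $k_i$, $\log P_i\ge\frac{\nu}{4(2\beta+\nu)}\log k_i$. The error probability is therefore at least $1/2$ for a small $c_2$ that does not depend on $i$.

Among the candidates, $d$ equals $h_i^\beta$ at $a_i$ and zero elsewhere. If $|v_k-u_k^*|<h_i^\beta/2$ throughout $[k_i,2k_i)$, then the candidate with the largest $-v_k$ is $a_i$. So with probability at least $1/2$, the error reaches $h_i^\beta/2$ somewhere in this interval. This is~\eqref{eq:event}.
\end{proof}

\subsection{Limits of the Plant Class}
Continuity cannot be dropped from Definition~\ref{def:rep}. The noise-free construction above with bumps of unit height gives a bounded $d$ that is continuous except at one point. For every controller, some such $d$ gives $\limsup_k|y_k|\ge1$ with probability at least $1/2$.

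Nor is a small but persistent acceleration admissible. Let the second differences of $\varphi_k$ be independent fair choices from $\pm a$, with $0<a<1/2$. Disturb two noise-free copies of~\eqref{eq:scalar} by $(\cos2\pi\varphi_k,\sin2\pi\varphi_k)$. Given the past, the next disturbance takes two equally likely values at distance $2\sin2\pi a$. Every controller then has an error of at least $\sin2\pi a$ infinitely often, a.s.

\section{Conclusions and Future Work}\label{sec:conclusion}
Under Assumptions~\ref{ass:min}--\ref{ass:noise}, an unknown repetitive plant can be stabilized and its disturbance rejected without knowledge of a period, even when the sampled plant has no period at all. For constant speeds and H\"older coefficients, the ideal input is learned at the best worst-case rate available to a controller that knows the plant matrices and the speeds.

The guarantees are asymptotic. They give no bound on the transient, they do not include the constraints that DeePRC handles, and the noise response $y^\circ$ is not optimized. The filter search takes $k^{O(\bar\nu_k)}$ operations at time $k$, which is polynomial under (T2) and (T3) but not under (T1). Open problems include constraint handling, an unknown order, plants with redundant inputs, and adaptation to an unknown smoothness in the presence of noise.

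\end{document}
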